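# The Price of Informed Federated Unlearning: Tight Bounds on Certifying Client Sensitivity in Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Unlearning (FU) removes the contribution of clients from a jointly trained model. Its guarantees commonly rest on a bound for the model sensitivity, the distance between the models that FedAvg produces with and without the departing clients. SIFU (Fraboni et al., 2024) provides such a bound, $\Psi$, at no cost to the clients, but $\Psi$ can exceed the truth by a factor proportional to the number of rounds $N$. We determine what a better certificate costs. Consider $M$ clients with convex $\beta$-smooth losses and $K$ local steps of size $\eta$, where $\tau=K\eta\beta\le1$. For $\Gamma$ between a constant and $\tau N$, gaining a factor $\Gamma$ on $\Psi$ for every client, with failure probability $\delta$, takes $\Theta(\min\{M,\tau\Gamma\ln(1/\delta)\})$ times the work of training. The lower bound covers all adaptive randomized methods, even with access to Hessians. For requests from $k$ clients, a server that must answer on its own needs about $(M/k)^{\gamma^2k}$ client updates in advance merely to certify $(1-\gamma)\Psi$. Without convexity, confirming the bound that SIFU uses in practice costs as much as retraining.

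## 1 Introduction

Data protection law allows individuals to withdraw their data, and this right reaches the models trained on it. Machine Unlearning (MU) seeks to honor such requests more cheaply than by training again. In Federated Learning (FL), where the standard optimizer is FedAvg (McMahan et al., 2017), the scarce resource is the work of the clients.

Fraboni et al. (2024) observed that the server can follow the influence of each client for free. Their method, SIFU, adds up the norms of a client's contributions into a quantity $\Psi$ that bounds the model sensitivity $\alpha$. When a request arrives, the server returns to the last round at which $\Psi$ was below a threshold, adds noise, and resumes training. Any slack in $\Psi$ is paid for in discarded rounds. The authors regard $\alpha$ as the right quantity, but consider it too expensive to compute for all clients.

In this work we ask how far $\Psi$ can be improved when clients accept some extra work. We give three answers.

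1. **The optimal trade-off.** We determine, up to absolute constants, the number of extra local updates needed to gain a factor $\Gamma$ on $\Psi$. In the worst case this work cannot be shared, and $M$ certificates cost $M$ times as much as one.
2. **Sets of clients.** If clients are not contacted after the request, even a small improvement of $\Psi$ needs preparation that is exponential in the size of the request. With less preparation, no unlearning mechanism improves the order of SIFU's noise.
3. **Non-convex losses.** SIFU's experiments apply the convex bound to neural networks. A method that assumes only smoothness cannot confirm this bound more cheaply than by retraining, up to a constant factor.

Section 2 gives the background. Section 3 defines the problem and establishes the trade-off (Theorems 1 and 2). Section 4 treats sets of clients (Theorem 3), and Section 5 treats non-convex losses (Theorem 4). All proofs are in the appendices.

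## 2 Background and Related Work

### 2.1 Machine Unlearning

**MU through noise perturbation.** Two laws are $(\epsilon,\delta)$-indistinguishable if each gives every event at most $e^\epsilon$ times its probability under the other, plus $\delta$. For $\epsilon<1$, two models at distance at most $a$ become indistinguishable under Gaussian noise of standard deviation $a\sqrt{2\ln(1.25/\delta)}/\epsilon$ (Dwork and Roth, 2014). Neel et al. (2021) and Mu and Klabjan (2025) use worst-case bounds for $a$. Benarroch et al. (2026) and Heinzler et al. (2026) reduce the noise with bounds adapted to the removed or the retained data. We study the cost of obtaining a data-dependent bound.

**MU through linearization.** Newton steps (Guo et al., 2020) and approximate cross-validation (Giordano et al., 2019; Luo et al., 2023) reuse the same Hessians for many removals. Their guarantees require the Hessian to vary slowly. Our lower bounds show that, under the assumptions of SIFU alone, such reuse is impossible in general.

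**Lower bounds.** Known limits on MU concern deletion capacity (Huang and Canonne, 2023), memory (Cherapanamjeri et al., 2025; Radić et al., 2026), and the time needed to reach a given risk after one request (Van Waerebeke et al., 2025). Moitra and Rohatgi (2023) prove conditional hardness of finding influential subsets in least squares. We know of no earlier query lower bound for certifying sensitivities.

### 2.2 Federated Optimization and FedAvg

A *federation* consists of $M$ equally weighted clients $I=\{1,\dots,M\}$ with $\beta$-smooth losses $f_i$ on a Euclidean space of any dimension. It is *convex* if every $f_i$ is convex. Let $A_i(\theta)$ be the result of $K$ gradient steps of size $\eta\le1/\beta$ on $f_i$, started at $\theta$. We write
$$U_i(\theta)=A_i(\theta)-\theta,\qquad \tau=K\eta\beta .$$

A *request* is a set $W\subset I$ of size $k$, with $1\le k<M/2$. Over $N$ rounds, training with and without $W$ gives
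$$\theta^{n+1}=\frac1M\sum_{i\in I}A_i(\theta^n),\qquad \phi_W^{n+1}=\bar A(\phi_W^n),\qquad \bar A=\frac1{M-k}\sum_{i\notin W}A_i,$$
with $\phi_W^0=\theta^0$. Training costs $MN$ local updates.

### 2.3 Federated Unlearning

The model sensitivity, its running maximum, and the bounded sensitivity are
$$\alpha(n,W)=\|\theta^n-\phi_W^n\|,\qquad \bar\alpha(n,W)=\max_{s\le n}\alpha(s,W),\qquad \Psi(n,W)=\sum_{s<n}\|\bar A(\theta^s)-\theta^{s+1}\|.$$

For convex losses and $k=1$, Theorem 1 of Fraboni et al. (2024) states that $\alpha\le\Psi$. Its proof follows Hardt et al. (2016) and applies to every $k$ (Lemma 1). For non-convex losses, the term of index $s$ is multiplied by $B^{(n-s-1)K}$ with $B=1+\eta\beta$. Here $\Psi$ always denotes the sum with $B=1$.

SIFU handles a set of clients through the largest of their individual bounds. Our $\alpha(n,W)$ and $\Psi(n,W)$ refer to their joint removal. Table 1 places our results between the two known options.

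**Table 1.** Certificates and their cost per request, in local updates.

| Method | Losses | Certificate | Cost |
|---|---|---|---|
| SIFU | convex | $\Psi$ | $0$ |
| Retraining | any | $\alpha$ | $\Theta(MN)$ |
| **Optimal** (Theorems 1, 2) | convex | $2\bar\alpha+\Psi/\Gamma$ | $\Theta\big(N\min\{M,\ \tau\min\{\Gamma,\tau N\}\ln\frac1\delta\}\big)$ |
| **Any** (Theorem 4) | non-convex | $\Psi$, on a long convex run | $\Omega(MN)$ |

## 3 Certifying a Request with Extra Client Work

### 3.1 Certifiers and Their Cost

A *probe* sends a model $\theta$ to a client $i$ and receives $A_i(\theta)$. Its *evaluation points* are the $K$ points at which the client takes a gradient.

Our lower bounds allow a stronger probe. It may return any information that is the same for two losses that agree near the evaluation points. This includes values, gradients and, where they exist, Hessians and higher derivatives. The *transcript* is the list of answers to the $MN$ probes made by training.

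**Definition 1.** Let $\mathcal W$ be a family of requests of size $k$. A *certifier* is a randomized algorithm that receives the transcript and makes adaptive probes, which we call its *preparation*. It is then told a request $W\in\mathcal W$, makes further adaptive probes, and outputs a number $\hat\alpha$.

- It is *$\delta$-valid* on a class of federations if $\mathbb P(\hat\alpha<\alpha(N,W))\le\delta$ for every federation in the class and every $W\in\mathcal W$.
- It has *gain* $\Gamma\in[1,\infty]$ if $\mathbb P\big(\hat\alpha\le2\bar\alpha(N,W)+\Psi(N,W)/\Gamma\big)\ge3/4$ for every convex federation and every $W\in\mathcal W$.
- Its *cost* on a federation is $\big(Q_0+\sum_{W}Q_W\big)/|\mathcal W|$. Here $Q_0$ and $Q_W$ are the expected numbers of probes in the preparation and after request $W$.

We assume $\delta\le1/100$ throughout. SIFU has gain 1 and cost 0. When certificates for all $M$ single clients are prepared in advance, the cost divided by $N$ is the ratio of the extra work to the work of training.

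### 3.2 Sampled Shadow Certification (SSC)

SSC follows the run without $W$ by probing a few clients per round. The stored updates serve as control variates, in the manner of Johnson and Zhang (2013). Stored trajectories are also used to speed up retraining by Wu et al. (2020) and Liu et al. (2021).

> **Algorithm 1: SSC for a request $W$**
>
> 1. Let $b=72\,\tau\min\{\Gamma,\tau N\}$, and let $R$ be the least odd integer with $R\ge8\ln(1/\delta)$. If $Rb\ge M-k$, retrain without $W$ and return $\hat\alpha(n)=\bar\alpha(n,W)$.
> 2. Run $R$ independent copies of the following recursion from $\psi^0=\theta^0$. In round $n$, put each $i\notin W$ in $S_n$ independently with probability $b/(M-k)$, and set
> $$\psi^{n+1}=\psi^n+\bar A(\theta^n)-\theta^n+\frac1b\sum_{i\in S_n}\big[U_i(\psi^n)-U_i(\theta^n)\big].$$
> 3. Let $Y(n)$ be the median over the copies of $\max_{s\le n}\|\psi^s-\theta^s\|$. Return $\hat\alpha(n)=\frac32Y(n)+\frac1{2\Gamma}\Psi(n,W)$.

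**Theorem 1.** *Let $\tau N\ge1$. For every convex federation, request $W$ and round $n\le N$, with probability at least $1-\delta$,*
$$\bar\alpha(n,W)\le\hat\alpha(n)\le2\bar\alpha(n,W)+\Psi(n,W)/\Gamma .$$
*The expected number of probes is $O(Q^*)$, where*
$$Q^*=N\min\big\{M,\ \tau\min\{\Gamma,\tau N\}\ln(1/\delta)\big\}.$$

*Proof.* See Appendix A. ∎

SSC can run alongside training, with no additional rounds. Since $\hat\alpha(n)$ is nondecreasing, it can replace $\Psi$ in the rollback rule $T=\max\{n:\Psi(n,W)\le\Psi^*\}$. Applying Theorem 1 at the first round where $\bar\alpha$ exceeds $\Psi^*$ shows that $\alpha(T,W)\le\Psi^*$ with probability at least $1-\delta$. This statement concerns the sensitivity at the selected round. We make no claim about what the choice of $T$ discloses.

### 3.3 A Matching Lower Bound

Algorithm 1 treats each request separately and estimates a whole trajectory in order to report one number. Neither feature can be exploited to lower the order of its worst-case cost.

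Call $\mathcal W$ *separated* if $|W\cap W'|\le k/1000$ for distinct $W,W'\in\mathcal W$. The family of all single clients is separated.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\tau\le1$, $\Gamma\ge28$, $\tau N\ge112$ and $M\ge10^4\tau$, and let $\mathcal W$ be separated. Every certifier that is $\delta$-valid on convex federations and has gain $\Gamma$ has cost at least $cQ^*$ on some convex federation.*

*Proof.* See Appendices B and C. ∎

For $\Gamma=\infty$ and $\tau^2N\ln(1/\delta)\ge M$, bounding every client's sensitivity by $2\bar\alpha$ takes $\Omega(M^2N)$ local updates. This is the order of $M$ retrainings, so the judgment of Fraboni et al. holds in this regime. When $M$ is much larger than $\tau^2N\ln(1/\delta)$, Theorem 1 gives an overhead that is independent of $M$.

In the hard instance, each request pushes the model along its own direction, and randomly marked clients push back with a constant force. A constant force does not contract, so a small imbalance accumulates over all $N$ rounds. Detecting the imbalance amounts to testing the bias of a coin. The construction places the coins of all rounds and requests in one convex loss per client, in such a way that any probe sees only a bounded number of them.

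## 4 Requests from Sets of Clients

SIFU selects its checkpoint without contacting any client. We now keep this property and allow any black-box preparation. On the federation below, $\Psi$ is loose by a factor of order $\tau N$, yet it can hardly be improved.

**Theorem 3.** *Let $\tau\le1$ and $\gamma\in(0,1)$, and let $\mathcal W$ contain all sets of size $k$. There is a convex federation $\mathcal F$ such that:*

1. *$\bar\alpha(N,W)\le4\Psi(N,W)/(\tau N)$ for every $W\in\mathcal W$.*
2. *If a certifier is $\delta$-valid on convex federations and makes no probe after the request, then on $\mathcal F$, for a uniformly random $W$,*
$$\mathbb P\big(\hat\alpha\le(1-\gamma)\Psi(N,W)\big)\le\delta+6\sqrt k\,Q_0\,(k/M)^{\gamma^2k}.$$

*Proof.* See Appendix D. ∎

For $M=10^4$ and $k=100$, halving $\Psi$ with probability $1/2$ takes more than $10^{47}$ probes in advance. Once the request is known, $O(\tau N\ln(1/\delta))$ probes suffice on the same federation, provided $\tau N\ge32$.

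The exponent is nearly optimal for large gains. A certifier of gain $\Gamma$ needs $Q_0\ge(M/k)^{\gamma^2k}/(9\sqrt k)$ with $\gamma=1-1/\Gamma-8/(\tau N)$, when this is positive. Running SSC for every possible request uses $O((eM/k)^kQ^*)$ probes.

The same example limits mechanisms that correct the model, for instance by a Newton step or by subtracting stored updates.

**Corollary 1.** *Let $\tau\le1$, $\tau N\ge16$, $\epsilon\le1$, $0<\delta<\epsilon/28$ and $\Psi_0>0$. Consider a mechanism that receives the transcript, makes at most $\delta(M/k)^{k/4}/(6\sqrt k)$ probes in expectation before the request, and makes none after. Suppose its output is $(\epsilon,\delta)$-indistinguishable from $\phi_W^N+\mathcal N(0,\sigma^2\mathrm{Id})$ whenever the federation is convex, $|W|=k$ and $\Psi(N,W)\le\Psi_0$. Then*
$$\sigma\ge\frac{z\,\Psi_0}{12\,\epsilon},\qquad\text{where }\ \mathbb P(\mathcal N(0,1)\ge z)=14\delta/\epsilon .$$

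*Proof.* See Appendix D. ∎

Since $z\sim\sqrt{2\ln(1/\delta)}$ as $\delta\to0$, this matches the noise in Theorem 2 of Fraboni et al. up to a constant.

## 5 Non-Convex Losses and the Choice $B=1$

Fraboni et al. run SIFU on neural networks with $B=1$, and support this choice by measuring $\alpha$. A valid check cannot be much cheaper than that measurement, even when the losses happen to be convex.

**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. Let $\tau\le1$ and $N\ge4$, and let $\mathcal W$ be separated. There is a convex federation $\mathcal F$ such that the following holds for every certifier that is $\delta$-valid on all federations. If on $\mathcal F$, for each $W\in\mathcal W$, it outputs*
$$\hat\alpha<c'\,\frac{\tau e^{\tau N/400}}{MN}\,\Psi(N,W)$$
*with probability at least $3/4$, then its cost on $\mathcal F$ is at least $MN/80$.*

*Proof.* See Appendix E. ∎

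The factor in front of $\Psi$ exceeds 1 once $\tau N$ is a large enough multiple of $\ln(MN/\tau)$.

## 6 Conclusions

The bounded sensitivity of SIFU lies at the free end of a trade-off that we determined up to constants. For a given request, the attainable gain is proportional to the extra client work, until that work reaches the cost of retraining or the certificate reaches $2\bar\alpha$. For large requests answered by the server alone, $\Psi$ is essentially optimal in the worst case.

Our lower bounds concern black-box access to the clients, and their constants are not optimized. The hard instances start far from the optimum and need not have Lipschitz Hessians. SIFU excludes neither feature, but assumptions that do could lower the cost. For $\tau>1$, Theorem 1 holds as stated, and the lower bounds hold with $\tau$ replaced by 1, by using losses of smoothness $1/(K\eta)$. We leave the exact dependence on $\tau$ in that regime open.

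## A Certification with SSC, Proof of Theorem 1

We fix $W$, drop it from the notation, and set
$$V(x,y)=\frac1{M-k}\sum_{i\notin W}\|U_i(x)-U_i(y)\|^2 .$$

**Lemma 1.** *For a convex federation, $\alpha(n)\le\Psi(n)$, and*
$$\|\bar A(x)-\bar A(y)\|^2\le\|x-y\|^2-V(x,y)/\tau,\tag{1}$$
$$\sum_{s<n}V(\phi^s,\theta^s)\le\min\{2\tau\bar\alpha(n)\Psi(n),\ n\tau^2\bar\alpha(n)^2\}.\tag{2}$$

*Proof.* Let $w_j$ be the difference between the local iterates of client $i$ started at $x$ and at $y$, after $j$ steps. Let $g_j=w_j-w_{j+1}$. Co-coercivity of $\nabla f_i$ gives $\langle g_j,w_j\rangle\ge\|g_j\|^2/(\eta\beta)$. Since $\eta\beta\le1$,
$$\|w_{j+1}\|^2\le\|w_j\|^2-\|g_j\|^2/(\eta\beta).$$
Summing and applying Cauchy–Schwarz gives $\|w_K\|^2\le\|w_0\|^2-\|w_0-w_K\|^2/\tau$. Averaging over $i$ and applying Jensen's inequality gives (1).

We also have $\|g_j\|\le\eta\beta\|w_0\|$, so $V(x,y)\le\tau^2\|x-y\|^2$. This gives the second bound in (2).

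Let $a_s=\|\bar A(\phi^s)-\bar A(\theta^s)\|\le\alpha(s)$. The triangle inequality gives $\alpha(s+1)\le a_s+\Psi(s+1)-\Psi(s)$, and hence
$$0\le\sum_{s<n}(\alpha(s)-a_s)\le\Psi(n)-\alpha(n).$$
By (1), $V(\phi^s,\theta^s)\le\tau(\alpha(s)^2-a_s^2)\le2\tau\bar\alpha(n)(\alpha(s)-a_s)$. Summing gives the first bound in (2). ∎

*Proof of Theorem 1.* The expected number of probes is $N\min\{M-k,Rb\}=O(Q^*)$. The guarantee is immediate if the algorithm retrains, so assume it does not.

Consider one copy. Given the past, $\psi^{s+1}$ has mean $\bar A(\psi^s)$ and total variance at most
$$\tfrac1bV(\psi^s,\theta^s)\le\tfrac2bV(\psi^s,\phi^s)+\tfrac2bV(\phi^s,\theta^s).$$
Since $b\ge2\tau$, inequality (1) absorbs the first term on the right:
$$\mathbb E\big[\|\psi^{s+1}-\phi^{s+1}\|^2\mid\text{past}\big]\le\|\psi^s-\phi^s\|^2+\tfrac2bV(\phi^s,\theta^s).$$
Therefore $\|\psi^s-\phi^s\|^2+\frac2b\sum_{s\le j<n}V(\phi^j,\theta^j)$ is a nonnegative supermartingale for $s\le n$. Let $v$ be its initial value. By Ville's maximal inequality, $\max_{s\le n}\|\psi^s-\phi^s\|^2\le4v$ with probability at least $3/4$.

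Write $\bar\alpha=\bar\alpha(n)$ and $\Psi=\Psi(n)$. By (2), $4v\le\frac29\bar\alpha\Psi/\Gamma$ if $\Gamma\le\tau N$, and $4v\le\bar\alpha^2/9$ otherwise. In both cases $\sqrt{4v}\le\frac13(\bar\alpha+\Psi/\Gamma)$.

By Hoeffding's inequality, a majority of the copies satisfy this error bound, except with probability $e^{-R/8}\le\delta$. In that case $|Y(n)-\bar\alpha|\le\frac13(\bar\alpha+\Psi/\Gamma)$, which rearranges to the claim. ∎

## B Fixed Losses from Round-Dependent Losses

From now on $\tau\le1$. Let $\varrho=k/M$ and $E=\{x\in\mathbb R^M:\sum_ix_i=0\}$. To each request we attach the unit vector
$$u_W=\frac{\mathbf 1_W-\varrho\mathbf 1}{\sqrt{k(1-\varrho)}}\in E .$$
These vectors satisfy
$$\langle u_W,u_{W'}\rangle=\frac{|W\cap W'|-k\varrho}{k(1-\varrho)}\le\frac{|W\cap W'|}{k}.\tag{3}$$

Fix a Euclidean space $\mathcal X\supseteq E$ and numbers $\Delta>0$, $0<\nu\le\beta/3$ and $H<\infty$. A *schedule* consists of $(\beta/2)$-smooth functions $h_*$ and $h_{i,n}$ on $\mathcal X$, for $i\in I$ and $0\le n<N$, such that:

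- each function has zero gradient at the origin;
- each difference $h_{i,n}-h_*$, and its gradient, is bounded by $H$.

For other integers $n$ we set $h_{i,n}=h_*$. The next lemma turns a schedule into fixed losses, with one extra coordinate acting as a clock.

**Lemma 2.** *One can attach to every schedule a federation on $\mathbb R\times\mathcal X$, with points $(t,x)$ and $\theta^0=0$, so that the following hold.*

*(a) The losses are $\beta$-smooth. They are $(\nu/2)$-strongly convex if all functions in the schedule are convex.*

*(b) We have $\theta^n=(t_n,0)$, where $t_n$ does not depend on the schedule, and all evaluation points of training have $x=0$. For every request, $\Psi(n,W)=n\Delta$ and $\phi^n_W=(t_n,x_n)$, where $x_0=0$ and*
$$x_{n+1}=\Delta u_W+\frac1{M-k}\sum_{i\notin W}G_{i,n}^K(x_n),\qquad G_{i,n}(x)=(1-\eta\nu)x-\eta\nabla h_{i,n}(x).$$

*(c) The evaluation points of any probe of client $i$ form at most two consecutive stretches, each with an integer label $n$. The split and the labels depend only on the initial value of $t$. Near a point $(t,x)$ of a stretch with label $n$, the loss $f_i$ depends on the schedule only through $h_*$ and $h_{i,n}$ near $x$. Consecutive points of that stretch satisfy, for some $\chi\in[0,1]$,*
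$$x^+=(1-\eta\nu)x-\eta\big[(1-\chi)\nabla h_*(x)+\chi\nabla h_{i,n}(x)\big].\tag{4}$$

*Proof.* None of the parameters chosen below depends on the schedule.

**The push.** Let $z_i=\frac{(M-k)\Delta}{\sqrt{k(1-\varrho)}}\big(\mathbf 1/M-\mathbf 1_{\{i\}}\big)$. These vectors sum to zero, and their average over $i\notin W$ is $\Delta u_W$.

Fix a smooth compactly supported function $\zeta$ with $\zeta(s)=s$ on $[-1,1]$, and put $\ell_i(x)=L_0\,\zeta(\langle z_i,x\rangle/L_0)$. For $L_0$ large, $\|\nabla^2\ell_i\|\le\eta\nu/4$ everywhere, and $\nabla\ell_i=z_i$ on the ball of radius $2^{NK}N\Delta$.

**The clock.** For $\vartheta<1$, let $J(\vartheta)=\ln(1-\vartheta)/\ln(1-\eta\nu)$. Let $\vartheta_j=1-(1-\eta\nu)^j$, so that $J(\vartheta_j)=j$. Choose $r>0$ so that, for $0\le j<NK$,
$$|\vartheta-\vartheta_j|\le2r\quad\Longrightarrow\quad\vartheta<1\ \text{ and }\ |J(\vartheta)-j|<1/2.\tag{5}$$
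Let $\chi_j$ be a smooth function with values in $[0,1]$, equal to 1 near $\vartheta_j$ and supported in $[\vartheta_j-r,\vartheta_j+r]$. These supports are disjoint by (5).

**The losses.** For $j=nK+m$ with $0\le m<K$, let
$$w_{i,j}=h_{i,n}-h_*-\mathbf 1[m=K-1]\,\ell_i/\eta .$$
For a large number $L$, define
$$f_i(t,x)=\frac\nu2\big((t-L)^2+\|x\|^2\big)+h_*(x)+\sum_{j=0}^{NK-1}\chi_j(t/L)\,w_{i,j}(x).$$

**(a)** The functions $w_{i,j}$ and their gradients are uniformly bounded, so $\nabla f_i$ is Lipschitz. At most one $\chi_j$ is nonzero at any point. Almost everywhere, the Hessian of $f_i$ is therefore the sum of three terms:

- $\nu\,\mathrm{Id}$;
- a convex combination of $\nabla^2h_*$ and $\nabla^2h_{i,n}$, acting on $x$;
- a remainder of norm at most $\nu/4+O(1/L)$.

For large $L$ the remainder has norm at most $\nu/2$. Since $\beta/2+3\nu/2\le\beta$, the claim follows.

**(b)** Near $t=L\vartheta_j$ we have $\chi_j=1$. A gradient step from $(L\vartheta_j,x)$, with $j=nK+m$, therefore leads to $(L\vartheta_{j+1},G_{i,n}(x))$, with $\nabla\ell_i(x)$ added to the second component when $m=K-1$.

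Since $\|G_{i,n}(x)\|\le2\|x\|$, induction shows that all evaluation points of both runs lie where $\nabla\ell_i=z_i$. The claims now follow from $G_{i,n}(0)=0$ and the two averages of the $z_i$, with $t_n=L\vartheta_{nK}$.

**(c)** Each step maps $\vartheta=t/L$ to $1-(1-\eta\nu)(1-\vartheta)+O(L^{-2})$, uniformly in the point and the schedule. Suppose the probe starts at $t$. For large $L$, its $m$-th evaluation point, $0\le m<K$, has clock value within $r$ of $1-(1-\eta\nu)^m(1-t/L)$.

If $t\ge L$, then by (5) no support is met, and we use one stretch with label $-1$. Otherwise, let $j_0$ be an integer nearest to $J(t/L)$. By (5), the $m$-th point can lie in the support of $\chi_j$ only if $j=j_0+m$.

We group the points by the label $\lfloor(j_0+m)/K\rfloor$, which takes at most two values. The term $\ell_i$ can act only at the last point of a stretch, so (4) holds within each stretch. ∎

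## C The Cost of a Gain, Proof of Theorem 2

We use a maximum of affine functions with local smoothing, as in Guzmán and Nemirovski (2015). A radial term limits what distant points reveal, in the spirit of the wall of Bubeck et al. (2019).

### C.1 Construction

Choose $P\in[28,\min\{\Gamma,\tau N/4\}]$ and $\lambda\in[\ln100,\ln(1/\delta)]$ with
$$P\lambda=\min\Big\{\frac M{70\tau},\ \min\{\Gamma,\tau N/4\}\ln\frac1\delta\Big\}.\tag{6}$$
This is possible by continuity, because $28\ln100\le10^4/70$. Take $\mathcal X=E$, $\Delta=P/N\le1/4$ and $\nu=1/(100\eta KN)$.

For $S\subseteq\mathcal W$, define
$$\varphi_S(y)=\max\Big\{0,\ \|y\|-20,\ \max_{W\in S}\big(\langle u_W,y\rangle-3\big)\Big\},\qquad h_S(x)=\frac\beta2\min_y\Big\{\varphi_S(y)+\frac12\|x-y\|^2\Big\}.$$

The function $\varphi_S$ is convex and 1-Lipschitz. Hence $h_S$ is convex and $(\beta/2)$-smooth, and $\nabla h_S(x)=\frac\beta2(x-y)$, where $y$ is the unique point with $x-y\in\partial\varphi_S(y)$. In particular $\|x-y\|\le1$, $\|\nabla h_S\|\le\beta/2$ and $\nabla h_S(0)=0$. Since $0\le\varphi_S-\varphi_\emptyset\le17$, the differences $h_S-h_\emptyset$ are uniformly bounded.

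Given bits $\xi_{i,n,W}$, we use the schedule $h_*=h_\emptyset$ and $h_{i,n}=h_{\{W:\ \xi_{i,n,W}=1\}}$. Lemma 2 yields a convex federation with $\Psi(N,W)=P$ for all $W$. Let
$$p_0=\frac{2P}{\tau N}\le\frac12,\qquad p_1=\Big(1-\frac{14}P\Big)p_0\ge\frac{p_0}2 .$$
Under $\mathbb P_0$, all bits are independent with mean $p_0$. Under $\mathbb P_W$, the bits indexed by $W$ have mean $p_1$ instead.

### C.2 A Probe Reads Few Bits

**Lemma 3.** *The transcript does not depend on the bits. Any probe can be answered by adaptively reading at most $2000$ bits.*

*Proof.* For $x\ne0$, let $\mathcal C(x)=\{W\in\mathcal W:\langle u_W,x\rangle\ge\|x\|/22\}$, and let $\mathcal C(0)=\emptyset$. If $m=|\mathcal C(x)|$, separation and (3) give
$$\frac m{22}\le\Big\|\sum_{W\in\mathcal C(x)}u_W\Big\|\le\sqrt{m+\frac{m^2}{1000}} .$$
Hence $m\le1000$.

Consider a stretch with label $n$ that starts at $x'$. By (4) and $K\eta\beta/2\le1/2$, each of its points lies within $1/2$ of a point $\bar x$ that is a positive multiple of $x'$. Near such a point, $h_S$ is determined by the values of $\varphi_S$ within distance 2 of $\bar x$.

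The piece indexed by $W$ can affect $\varphi_S(y)$ only if $\langle u_W,y\rangle-3>\max\{0,\|y\|-20\}$. For $\|y-\bar x\|\le2$, this forces
$$\langle u_W,\bar x\rangle>1\qquad\text{and}\qquad\|\bar x\|<\langle u_W,\bar x\rangle+21<22\langle u_W,\bar x\rangle .$$
Thus $W\in\mathcal C(\bar x)=\mathcal C(x')$.

It therefore suffices to read the bits $\xi_{i,n,W}$ with $W\in\mathcal C(x')$ at the start of each stretch, and there are at most two stretches. In training $x'=0$, so no bit is read. ∎

### C.3 The Sensitivity under the Two Laws

**Lemma 4.** *For every $W\in\mathcal W$,*
$$\mathbb P_0\big(\bar\alpha(N,W)\le6\big)\ge1-e^{-\lambda},\qquad\mathbb P_W\big(\alpha(N,W)>13\big)\ge1-e^{-\lambda}.$$

*Proof.* Consider the segment $\{su_W:0\le s\le20\}$. On it, the radial piece and the pieces indexed by $W'\ne W$ are nonpositive. The subgradient condition then gives
$$\nabla h_{i,n}(su_W)=\tfrac\beta2\,\xi_{i,n,W}\min\{1,(s-3)_+\}\,u_W .$$

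Suppose $x_n=s_nu_W$ with $0\le s_n\le20$. The iterates of $G_{i,n}$ stay on the segment between $0$ and $x_n$. Over one round, the term in $\nu$ moves them by at most $20K\eta\nu=1/(5N)$.

The gradient of $h_{i,n}$ moves a client with $\xi_{i,n,W}=1$ by at most $\tau/2$. It moves that client by exactly $\tau/2$ if $s_n\ge5$, because the iterates then stay above 4. Let $\pi_n$ be the fraction of clients $i\notin W$ with $\xi_{i,n,W}=1$. We obtain $x_{n+1}=s_{n+1}u_W$ with $s_{n+1}\ge0$ and
$$s_n+\Delta-\tfrac\tau2\pi_n-\tfrac1{5N}\ \le\ s_{n+1}\ \le\ s_n+\Delta-\tfrac\tau2\pi_n\mathbf 1[s_n\ge5].\tag{7}$$

Let $(p,d)=(p_0,0)$ under $\mathbb P_0$ and $(p,d)=(p_1,14)$ under $\mathbb P_W$. With $Z_n=\frac\tau2\sum_{j<n}(p-\pi_j)$,
$$\Delta-\tfrac\tau2\pi_n=Z_{n+1}-Z_n+d/N .$$

The inequality of Freedman (1975) states that a martingale started at 0, with increments bounded by $a$ and total conditional variance at most $v$, satisfies $\mathbb P(\max|Z|\ge u)\le2\exp(-u^2/(2v+2au/3))$. We apply it one bit at a time, with $a=\tau/M$ and $v=\tau P/M$. By (6),
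$$\mathbb P\Big(\max_n|Z_n|\ge\tfrac14\Big)\le2\exp\Big(-\frac M{35\tau P}\Big)\le2e^{-2\lambda}\le e^{-\lambda}.$$

Assume now that $\max_n|Z_n|<1/4$. Suppose $s_0,\dots,s_n\le20$, and let $m\le n$ be the last index with $s_m<5$. The upper bound in (7) gives
$$s_{n+1}\le5+\Delta+Z_{n+1}-Z_{m+1}+d<6+d\le20 .$$
By induction, (7) holds in every round and $s_n<6+d$ for all $n$. This proves the first claim. The lower bound in (7) gives $s_N\ge d-\frac14-\frac15$, which proves the second. ∎

### C.4 Counting Probes

Run the certifier with request $W$, and let $\mathcal E$ be the event $\hat\alpha\le13$. Since $\Psi(N,W)/\Gamma\le1$, the gain and Lemma 4 give $\mathbb P_0(\mathcal E)\ge3/4-e^{-\lambda}\ge1/2$. Validity and Lemma 4 give $\mathbb P_W(\mathcal E)\le\delta+e^{-\lambda}\le2e^{-\lambda}$.

Let $n_W$ be the number of distinct bits indexed by $W$ that are read in this run, preparation included. Write $\mathrm{kl}$ for the binary relative entropy. The chain rule and data processing (Kaufmann et al., 2016, Lemma 1) give
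$$\mathbb E_0[n_W]\,\mathrm{kl}(p_0,p_1)\ge\mathrm{kl}\big(\mathbb P_0(\mathcal E),\mathbb P_W(\mathcal E)\big)\ge\tfrac12\ln\frac{e^\lambda}2-\ln2\ge\frac\lambda4 .$$
Moreover,
$$\mathrm{kl}(p_0,p_1)\le\frac{(p_0-p_1)^2}{p_1(1-p_1)}\le4p_0\Big(\frac{14}P\Big)^2=\frac{1568}{\tau NP}.$$
Hence $\mathbb E_0[n_W]\ge\tau NP\lambda/6272$.

Neither the law $\mathbb P_0$ nor the preparation depends on $W$, and each bit is indexed by a single request. Lemma 3 therefore gives
$$\sum_{W\in\mathcal W}\mathbb E_0[n_W]\le2000\ \mathbb E_0\Big[Q_0+\sum_{W\in\mathcal W}Q_W\Big].$$
The average cost under $\mathbb P_0$ is thus at least $\tau NP\lambda/(2000\cdot6272)$. By (6), $\tau NP\lambda\ge Q^*/70$. Some choice of the bits has at least the average cost, which proves Theorem 2. ∎

## D Sets of Clients, Proofs of Theorem 3 and Corollary 1

We hide a change to a ball in a direction that the queries are unlikely to find. Arguments of this kind are classical in oracle convex geometry (Brieden et al., 2001). Here the direction must come from a set of clients.

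**Lemma 5.** *For a unit vector $x\in E$, a number $g>0$ and a uniformly random set $W$ of size $k$,*
$$\mathbb P(\langle x,u_W\rangle\ge g)\le e\sqrt k\,\varrho^{g^2k}.$$

*Proof.* Let $\xi_1,\dots,\xi_M$ be independent Bernoulli variables of mean $\varrho<1/2$. The Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013) states that, for every real $s$,
$$\mathbb E\,e^{s(\xi_i-\varrho)}\le\exp\Big(\frac{(1-2\varrho)s^2}{4\ln((1-\varrho)/\varrho)}\Big).$$
Chernoff's bound then gives
$$\mathbb P\Big(\sum_ix_i(\xi_i-\varrho)\ge g\sqrt{k(1-\varrho)}\Big)\le\exp\Big(-g^2k\,\frac{1-\varrho}{1-2\varrho}\ln\frac{1-\varrho}\varrho\Big)\le\varrho^{g^2k}.$$
The last step is equivalent to $(1-\varrho)\ln(1-\varrho)-\varrho\ln\varrho\ge0$. This function is concave on $[0,1/2]$ and vanishes at both ends.

It remains to condition on $\sum_i\xi_i=k$. Let $a_m=m^me^{-m}/m!$, which is decreasing in $m$. The conditioning event has probability $a_ka_{M-k}/a_M\ge a_k\ge1/(e\sqrt k)$. ∎

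*Proof of Theorem 3.* Choose $g\in(0,\gamma)$ with $e\varrho^{g^2k}\le3\varrho^{\gamma^2k}$, and $\nu\in(0,\beta/3]$ with $NK\eta\nu<\gamma-g$. Take $\mathcal X=E$ and $\Delta=\tau/2$, so that $\Psi:=\Psi(N,W)=\tau N/2$.

For a compact convex set $C\ni0$, let
$$h_C(x)=\frac\beta2\max_{y\in C}\Big(\langle x,y\rangle-\frac12\|y\|^2\Big).$$
This function is convex, with gradient $\frac\beta2\Pi_C(x)$, where $\Pi_C$ is the projection onto $C$.

Let $\mathbb B$ be the unit ball and $C_W=\{y\in\mathbb B:\langle y,u_W\rangle\le g\}$. Let $\mathcal F$ and $\mathcal F_W$ be the federations whose schedules consist only of $h_{\mathbb B}$ and only of $h_{C_W}$, respectively. In both, the run without $W$ has $x_n=s_nu_W$ with $0\le s_n\le\Psi$.

**Sensitivity in $\mathcal F$.** Each application of $G_{i,n}$ lowers $s$ by at least $\frac{\eta\beta}2\min\{s,1\}$. If some iterate of round $n$ is below 1, then $s_{n+1}\le1+\Delta\le2$. Otherwise the $K$ steps lower $s$ by at least $\Delta$, so $s_{n+1}\le s_n$. Hence $\bar\alpha(N,W)\le2=4\Psi/(\tau N)$.

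**Sensitivity in $\mathcal F_W$.** Here $\Pi_{C_W}(su_W)=\min\{s,g\}u_W$. The $K$ steps of a round lower $s$ by at most $g\Delta+K\eta\nu\Psi$. Hence
$$\alpha(N,W)\ge(1-g-NK\eta\nu)\Psi>(1-\gamma)\Psi .$$

**Indistinguishability.** The functions $h_{\mathbb B}$ and $h_{C_W}$ agree on the open set where $\langle\Pi_{\mathbb B}(x),u_W\rangle<g$. This set contains the origin, so $\mathcal F$ and $\mathcal F_W$ have the same transcript.

Run the preparation on $\mathcal F$. Call $W$ *exposed* if some evaluation point has $x\ne0$ and $\langle x,u_W\rangle\ge g\|x\|$. If $W$ is not exposed, the certifier with the same coins gives the same output on $\mathcal F_W$. On $\mathcal F_W$, an output of at most $(1-\gamma)\Psi$ has probability at most $\delta$.

By (4), the $x$-components of each stretch in $\mathcal F$ lie on one ray from the origin. A probe therefore involves at most two rays. By Lemma 5, a uniformly random $W$ satisfies
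$$\mathbb P(W\text{ is exposed})\le2Q_0\,e\sqrt k\,\varrho^{g^2k}\le6\sqrt k\,Q_0\,\varrho^{\gamma^2k}.\tag{8}$$
Adding the two probabilities proves the theorem. ∎

*Proof of Corollary 1.* Take $\gamma=1/2$ above. Replacing each loss $f$ by $a^2f(\cdot/a)$ multiplies all distances by $a$ and preserves smoothness, so we may assume $\Psi=\Psi_0$.

By (8), some $W$ is exposed with probability at most $\delta$. For this request, the outputs of the mechanism on $\mathcal F$ and $\mathcal F_W$ are within $\delta$ in total variation. The two retrained models are at distance at least $\Psi_0/2-4\Psi_0/(\tau N)\ge\Psi_0/4$. Write this distance as $d\sigma$.

Let $\mu$ and $\mu'$ be the two Gaussian target laws. Chaining the three comparisons gives, for every event $S$,
$$\mu(S)\le e^{2\epsilon}\mu'(S)+(2e^\epsilon+1)\delta\le e^{2\epsilon}\mu'(S)+7\delta .$$
Let $S$ be the half-space that begins at distance $z\sigma$ from the mean of $\mu$, in the direction opposite to the mean of $\mu'$. Then $\mu(S)=14\delta/\epsilon$ and $\mu'(S)\le e^{-zd}\mu(S)$.

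It follows that $e^{2\epsilon-zd}\ge1-\epsilon/2\ge e^{-\epsilon}$, so $zd\le3\epsilon$. Since $d\ge\Psi_0/(4\sigma)$, the claim follows. ∎

## E Non-Convex Losses, Proof of Theorem 4

Take $\mathcal X=E\times\mathbb R^D$, with points $(x,y)$ and $D=\lceil8\ln(4K|\mathcal W|MN)\rceil$. Let $\Delta=1$ and $\nu=\min\{\beta/400,\ 1/(16\eta KN)\}$.

Let $\mathcal F$ be the federation attached to the zero schedule. It is convex and has $\Psi(N,W)=N$. Its run without $W$ passes through the points $(s_nu_W,0)$, with $1\le s_n\le N$ for $n\ge1$.

Let $\mathcal B_{n,W}$ be the closed ball of radius $1/4$ around $(s_nu_W,0)$. Its points make an angle below $15^\circ$ with $u_W$. By separation, for each $n\ge1$, a ray from the origin meets at most one of these balls.

### E.1 Alternatives with Large Sensitivity

Fix $W\in\mathcal W$, a client $i\notin W$, a round $1\le n\le N/2-1$, and a unit vector $v\in\mathbb R^D$.

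Let $\kappa$ be the product of $-c_0\beta\langle v,y\rangle$ with a fixed smooth radial cutoff. The cutoff is supported in $\mathcal B_{n,W}$ and equals 1 on the concentric ball of radius $1/8$. For a small absolute constant $c_0\le1/32$, the function $\kappa$ is $(\beta/4)$-smooth.

Let $a=c_0\tau/(2M)$ and define
$$m(y)=\langle v,y\rangle-\tfrac12\sqrt{\|y\|^2+a^2},\qquad q(y)=-\tfrac\beta{20}\,m(y)_+^2 .$$
Where $m>0$, we have $\|\nabla m\|\le3/2$ and $m\|\nabla^2m\|\le1/4$, so $q$ is $(\beta/4)$-smooth. It vanishes near every $y$ with $\langle v,y\rangle\le\|y\|/2$.

For $y=sv$ with $s\ge0$, the vector $-\nabla q(y)$ is a multiple of $v$. Its coefficient lies in $[0,\beta s/20]$, and is at least $\beta s/80$ when $s\ge a$.

Consider the schedule in which $h_{i,n}=q+\kappa$ and all other functions equal $q$. Until round $n$, the run without $W$ is the same as in $\mathcal F$.

In round $n$, the iterates of $G_{i,n}$ stay in the inner ball. Indeed, the $x$-component moves by at most $K\eta\nu N\le1/16$, and $y=sv$ with $0\le s\le c_0\tau e^{1/20}\le1/16$. Client $i$ ends the round with $s\ge c_0\tau(1-\eta\nu)^K\ge c_0\tau/2$, while the other clients keep $y=0$. After averaging, $s\ge a$.

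Every later local step multiplies $s$ by at least $1+\eta\beta/80-\eta\nu\ge e^{\eta\beta/200}$. At least $N/2$ rounds remain, so
$$\alpha(N,W)\ge ae^{\tau N/400}=\frac{c_0}2\cdot\frac{\tau e^{\tau N/400}}{MN}\,\Psi(N,W).$$
We set $c'=c_0/2$.

### E.2 Counting Probes

We may assume that the cost on $\mathcal F$ is at most $MN$. Then the run on $\mathcal F$ with request $W$ makes at most $|\mathcal W|MN$ probes in expectation.

Draw $v$ uniformly from the sphere, independently of this run. For fixed $y$, the event $\langle v,y\rangle>\|y\|/2$ has probability at most $e^{-D/8}$ (Ball, 1997, Lemma 2.2). By the choice of $D$, it occurs at some evaluation point with probability at most $1/4$.

Say that the run *visits* $(i,n,W)$ if a probe of client $i$ has a stretch with label $n$ that meets $\mathcal B_{n,W}$. Suppose there is no visit and the event above does not occur. By Lemma 2(c), the transcript and all answers are then the same on the alternative of Section E.1.

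On that alternative, an output below the threshold of Theorem 4 has probability at most $\delta$. Hence
$$\tfrac34\le\delta+\tfrac14+\mathbb P\big(\text{the run visits }(i,n,W)\big),$$
and each triple is visited with probability at least $1/4$.

By (4), each stretch in $\mathcal F$ lies on a ray of $\mathcal X$, so a probe visits at most two triples. For each $W$ there are at least $M/2$ choices of $i$ and at least $N/5$ choices of $n$. Summing over all triples gives
$$2\Big(Q_0+\sum_{W}Q_W\Big)\ge\frac14\cdot\frac M2\cdot\frac N5\,|\mathcal W| .$$
The cost on $\mathcal F$ is therefore at least $MN/80$. ∎
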